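\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Learning Subspaces of Different Dimensions over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an algorithm that exactly recovers a mixture of any number of affine subspaces of $\F_q^m$, of unknown and different dimensions, from random samples. We assume that each component is uniform on its subspace and has weight at least $w$, and that any two subspaces together span at least $(1+\epsilon)d+1+\log_q(64/w^3)$ dimensions, where $d$ is the smaller of their dimensions. The subspaces are otherwise arbitrary and may be nested. The running time is $(m/w)^{\widetilde O(\log(1/w)/\epsilon)}\polylog q$. The main step tolerates arbitrary outliers. If a $w$ fraction of the samples is uniform on a $d$-dimensional subspace, it returns a list in which some subspace of dimension at most $(1+\epsilon)d$ contains the hidden one. The method reads subspaces off the gradients of low-degree polynomials that vanish on the data, and it also applies to noiseless real data. As an application we make the polynomial Freiman--Ruzsa theorem algorithmic from random samples alone, in time $m^{O(\log^2\kappa)}$ for subsets of $\F_2^m$ with doubling constant $\kappa\ge2$.
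\end{abstract}
\maketitle

\section{Introduction}

Data produced by several linear processes lie on a union of subspaces, and there is usually no reason for these subspaces to have the same dimension. St.~Thomas, Lin, Lim and Mukherjee \cite{SLLM} studied this setting as the simplest case of inferring a stratified space. They compared subspaces of different dimensions through the spherical embedding of \cite{CHS}, built a Bayesian mixture model on it, and studied consistency of the estimated density. They left open the recovery of the components themselves. One of their motivations was coding theory, where subspaces of different dimensions also occur over finite fields \cite{KK}. In this paper we ask when the components can be recovered efficiently, and we give an answer that does not depend on Euclidean geometry.

Over the reals there is a large literature. For $K$ subspaces of $\R^m$, generalized principal component analysis \cite{VMS} fits polynomials of degree $K$ and takes time $m^{O(K)}$. Random sampling \cite{FB} takes time exponential in the dimension of the subspaces. Faster methods are known for centered Gaussian components \cite{ABBKS}, and for arrangements whose polynomial lifts are linearly independent \cite{CGKMS}. A related problem is to find one $d$-dimensional subspace that holds an $\alpha$ fraction of the data. Hardt and Moitra \cite{HM} solve it for data in general position when $\alpha>d/m$, and Bhaskara et al.\ \cite{BCPV} reach $\alpha\approx(d/m)^t$ for randomly perturbed outliers. Arbitrary outliers are allowed in \cite{BK,RY} when the inliers have Gaussian-like moments, and in \cite{GSSV} when the inliers form a large majority.

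Much less is known over finite fields, where there are no angles or moments and where the problem contains learning parity with noise (LPN). The closest work is that of Chen, De and Vijayaraghavan \cite{CDV} on mixtures of \emph{two} subspaces of $\F_2^m$. They give polynomial-time algorithms when neither subspace contains the other, and when one contains the other and their dimensions differ by a constant factor. Nested subspaces of nearly equal dimension capture LPN. We know of no comparable result for arbitrary arrangements of more components, or for adversarial outliers.

We prove three results. The first (Theorem~\ref{outliers}) assumes only that an $\alpha$ fraction of the samples is uniform on a $d$-dimensional subspace. Whatever the remaining samples are, we list subspaces one of which contains the hidden one and has dimension at most $(1+\epsilon)d$. The time is $(m/\alpha)^{\widetilde O(\log(1/\alpha)/\epsilon)}\polylog q$, where $\widetilde O$ hides a logarithm of its argument. An approximate version holds when the inliers merely have high min-entropy. The second (Theorem~\ref{mixture}) exactly recovers a mixture of uniform distributions on any number of subspaces, under the pairwise separation condition \eqref{sep}. Subspaces whose dimensions differ enough satisfy this condition automatically, however they are placed. For fixed $\epsilon$ the time is polynomial when the weights are bounded below by a constant, and quasi-polynomial when they are at least $1/\operatorname{poly}(m)$. The third (Theorem~\ref{pfr}) finds the subspace promised by the polynomial Freiman--Ruzsa theorem \cite{GGMT}, with a larger exponent, in quasi-polynomial time from random samples. The algorithm of \cite{ACDG} for this task uses membership queries as well.

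Our approach combines two known devices. Lifting the data by monomials of degree $t$ magnifies differences of dimension, as in \cite{AG,BCPV,CDV}. Gradients of polynomials that vanish on the data are normal to the hidden subspaces, as in \cite{VMS}. The difficulty is that for $t$ much smaller than $K$ these polynomials may define a large, curved set that is singular along the subspace we want, and then their gradients say nothing. The key observation is that this cannot happen at every data point: a set whose lift has small rank always has a point with a small tangent space. Its proof adapts the minimal-degree argument used for the joints problem \cite{GK,KSS,Qui}. Removing such points one at a time eventually exposes the hidden subspace.

In Section~\ref{model} we specify the models and prove two facts about tangent spaces. Section~\ref{procedure} states the procedures. Section~\ref{guarantees} proves the recovery theorems, including a version for noiseless real data. Section~\ref{doubling} treats sets of small doubling, and Section~\ref{discussion} discusses the limits of the method.

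\section{Model specification}\label{model}

\subsection{Notation}
We call an affine subspace $W\subseteq\F^m$ a \emph{flat} and write $\vec W$ for its space of directions. The smallest flat containing $U$ and $W$ is $U\vee W$. If $U\cap W\neq\emptyset$ then $\dim(U\vee W)+\dim(U\cap W)=\dim U+\dim W$. Linear subspaces of possibly different dimensions are compared by the subspace distance \cite{KK}
\[
\Delta(V,H)=\dim V+\dim H-2\dim(V\cap H).
\]
We write $\mathcal P_t(m)$ for the space of formal polynomials of degree at most $t$ in $m$ variables, which has dimension $\binom{m+t}{t}$. Logarithms without a base are natural. Algorithms are randomized, receive independent samples, and pay for each sample they draw. Throughout, $0<\epsilon\le1$ and $0<\alpha,w\le1/2$.

\subsection{Sampling models}
In the \emph{outlier model} the samples come from a distribution
\begin{equation}\label{outmodel}
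\mu=\alpha\nu+(1-\alpha)\mu_0,\qquad \nu(W)=1,\qquad \nu(x)\le q^{r-d}\ \text{ for all } x,
\end{equation}
on $\F_q^m$. Here $W$ is a $d$-dimensional flat, $r\ge0$ is an integer, and $\mu_0$ is arbitrary. Samples from $\nu$ are called inliers. The case $r=0$ says that $\nu$ is uniform on $W$.

In the \emph{mixture model} the samples come from
\begin{equation}\label{mixmodel}
\mu=\sum\nolimits_{k=1}^K w_k\nu_k,\qquad w_k\ge w,
\end{equation}
where $\nu_k$ is uniform on a flat $W_k\subseteq\F_q^m$ of dimension $d_k$. The number $K\le1/w$ and the dimensions are unknown. We say that the mixture is \emph{$\epsilon$-separated} if for all $j\ne k$
\begin{equation}\label{sep}
\dim(W_j\vee W_k)\ge(1+\epsilon)\min(d_j,d_k)+g,\qquad g=1+\log_q(64/w^3).
\end{equation}
If $d_k\ge(1+\epsilon)d_j+g$ then the pair satisfies \eqref{sep} in any position. One component may be the whole space, which models uniform background noise.

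Some additive term is needed for identifiability. In $\F_2^2$ the equal mixture of the three lines through the origin coincides with a mixture of the plane and the origin, with weights $2/3$ and $1/3$. Thus for $K\ge3$ it is not enough that no subspace contain another.

\subsection{The polynomial embedding and tangent spaces}
Let $\F$ be any field and fix $t\ge1$. We embed a point $y\in\F^m$ as the evaluation functional $f\mapsto f(y)$ on $\mathcal P_t(m)$. For a finite set $S$, let $h(S)$ be the rank of its image under this embedding, and let $I(S)\subseteq\mathcal P_t(m)$ consist of the polynomials that vanish on $S$. The \emph{tangent space} at $y\in S$ is
\[
T_y(S)=\{v\in\F^m:\nabla f(y)\cdot v=0\ \text{ for all } f\in I(S)\}.
\]
All three objects are computed by linear algebra. A subset of a $d$-dimensional flat has rank at most $\binom{d+t}{t}$. The following theorem is a local converse.

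\begin{theorem}\label{tangent}
Let $S\subseteq\F^m$ be finite and nonempty, and let $s\ge0$ be an integer.
\begin{enumerate}[\upshape (i)]
\item If $h(S)<\binom{s+1+t}{t}$, then $\dim T_y(S)\le s$ for some $y\in S$.
\item If $S$ meets fewer than $\binom{s+1+t}{t}$ cosets of a linear subspace $H$, then $\dim T_y(S)\le\dim H+s$ for some $y\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extending the field changes neither $h(S)$ nor $\dim T_y(S)$, so in (i) we may assume that $\F$ is algebraically closed. Suppose that every tangent space has dimension at least $s+1$. There are finitely many of them, so a generic linear map $\pi:\F^m\to\F^{s+1}$ maps each one onto $\F^{s+1}$. Let $f$ be a nonzero polynomial of least degree that vanishes on $\pi(S)$. It is not constant.

Suppose that $\deg f\le t$. Then $f\circ\pi\in I(S)$, so $\nabla f(\pi y)\cdot\pi v=0$ for all $y\in S$ and $v\in T_y(S)$. Hence every partial derivative of $f$ vanishes on $\pi(S)$, and by minimality it is the zero polynomial. This is impossible in characteristic zero. In characteristic $p$ it gives $f=f_1^p$, where $f_1$ has smaller degree and vanishes on $\pi(S)$, again a contradiction. So $\deg f>t$. Evaluation on $\pi(S)$ is therefore injective on $\mathcal P_t(s+1)$, and $h(S)\ge\binom{s+1+t}{t}$. This proves (i).

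For (ii) let $\bar S$ be the image of $S$ in $\F^m/H$. Since $h(\bar S)\le|\bar S|$, part (i) gives a point $\bar y$ with $\dim T_{\bar y}(\bar S)\le s$. Polynomials in $I(\bar S)$ pull back to $I(S)$. So for any $y\in S$ above $\bar y$, the quotient map sends $T_y(S)$ into $T_{\bar y}(\bar S)$.
\end{proof}

We also need to know that the tangent spaces at inliers are not too small. The vanishing polynomials will change as points are removed, so the bound must hold for a whole chain of spaces at once. Let $\mathcal J=(J_0\subset J_1\subset\cdots)$ be a chain of linear subspaces of $\mathcal P_t(d)$ over $\F_Q$. For $c\ge1$ let $B_c(\mathcal J)$ be the set of $y\in\F_Q^d$ for which there is an index $i$ such that all polynomials in $J_i$ vanish at $y$ and their gradients at $y$ span at least $c$ dimensions.

\begin{theorem}\label{bad}
For every chain $\mathcal J$ we have $|B_c(\mathcal J)|\le4(3t)^cQ^{d-c}$.
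\end{theorem}

\begin{proof}
Write $B=B_c(\mathcal J)$ and assume that it is nonempty. For each $y\in B$ fix an index $i(y)$ as in the definition, and polynomials $f^y_1,\dots,f^y_c\in J_{i(y)}$ with independent gradients at $y$. If $A$ is a uniformly random $d\times c$ matrix, then the product of their Jacobian at $y$ with $A$ is a uniformly random $c\times c$ matrix. It is invertible with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Fix $A$ for which the product is invertible at all points of a set $B'\subseteq B$ with $|B'|\ge|B|/4$. Then $A$ has rank $c$, and its column space has $Q^{d-c}$ cosets.

Fix one coset, and use $A$ to give it coordinates $z\in\F_Q^c$. For a point $y\in B'$ in this coset, expand the restricted polynomials as
\[
f^y_a(z)=\sum\nolimits_{b=1}^c g^y_{ab}(z)\,(z_b-z_b(y)),\qquad \deg g^y_{ab}\le t-1,
\]
and put $G_y=\det(g^y_{ab})$. At $y$ the matrix $(g^y_{ab})$ is the restricted Jacobian, so $G_y(y)\neq0$. Let $y'\ne y$ be another such point with $i(y')\ge i(y)$. Every $f^y_a$ lies in $J_{i(y')}$ and so vanishes at $y'$. The matrix $(g^y_{ab}(y'))$ then annihilates the nonzero vector $z(y')-z(y)$, which gives $G_y(y')=0$.

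When the points are ordered by $i(y)$, the matrix $(G_y(y'))$ is thus triangular with nonzero diagonal. The $G_y$ are therefore linearly independent polynomials of degree at most $c(t-1)$ in $c$ variables. So the coset contains at most $\binom{ct}{c}\le(3t)^c$ points of $B'$.
\end{proof}

\section{Recovery procedure}\label{procedure}

\subsection{Peeling}
The first procedure, denoted $\mathbf{Peel}(t,D)$, is deterministic and works over any field. Its input is a list of $n$ points, with repetitions allowed.
\begin{enumerate}[\upshape 1.]
\item Let $S$ be the list of all the points.
\item While $S$ is nonempty,
\begin{enumerate}[\upshape (a)]
\item compute $I(S)$, and $T_y(S)$ for each $y\in S$;
\item if some $y\in S$ has $\dim T_y(S)\le D$, record $T_y(S)$ and remove $y$;
\item otherwise remove $h(S)$ points whose evaluation functionals are independent.
\end{enumerate}
\item Return the recorded subspaces.
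\end{enumerate}
The number of field operations is polynomial in $n$ and $\binom{m+t}{t}$. Step~(b) proposes a direction space. Step~(c) discards points, and the next lemma shows that few of them can lie on any one low-dimensional flat.

\begin{lemma}\label{discard}
For any $d$-dimensional flat $W$, Step~\textup{(c)} removes in total at most $n\binom{d+t}{t}/\binom{D+1+t}{t}$ points that lie on $W$.
\end{lemma}

\begin{proof}
By Theorem~\ref{tangent}(i), each use of Step~(c) removes at least $\binom{D+1+t}{t}$ points. Their functionals are independent, so at most $\binom{d+t}{t}$ of them lie on $W$.
\end{proof}

\subsection{Lifting and descent}
Over a small field, a polynomial such as $x^2-x$ can vanish on a whole flat and still have a nonzero gradient along it. We avoid this by merging samples into points over a larger field. Let $Q=q^\ell$, and fix a basis $\omega_1,\dots,\omega_\ell$ of $\F_Q$ over $\F_q$. A linear subspace $H\subseteq\F_q^m$ extends to the $\F_Q$-subspace $H_Q=\bigoplus_j\omega_jH$ of the same dimension. In the other direction, an $\F_Q$-subspace $T\subseteq\F_Q^m$ gives $\ell$ subspaces of $\F_q^m$,
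\[
T^{(j)}=\Bigl\{v_j:\ v_j,\dots,v_\ell\in\F_q^m,\ \sum\nolimits_{i\ge j}\omega_iv_i\in T\Bigr\},\qquad j=1,\dots,\ell.
\]

\begin{lemma}\label{descent}
For some $j$ we have $\Delta(T^{(j)},H)\le\Delta(T,H_Q)$. If $T\supseteq H_Q$, then $T^{(j)}\supseteq H$ for all $j$.
\end{lemma}

\begin{proof}
The $T^{(j)}$ are the successive quotients of a filtration of $T$ by $\F_q$-subspaces, so $\sum_j\dim T^{(j)}=\ell\dim T$. The same identity holds for $T\cap H_Q$, and $(T\cap H_Q)^{(j)}\subseteq T^{(j)}\cap H$. Hence $\sum_j\Delta(T^{(j)},H)\le\ell\,\Delta(T,H_Q)$. The second claim follows from $\omega_jH\subseteq T$.
\end{proof}

The second procedure, denoted $\mathbf{Candidates}(d,\alpha,t,\ell,D)$, takes samples from $\mu$.
\begin{enumerate}[\upshape 1.]
\item Set $N=\binom{d+t}{t}$ and $n=\lceil200\,\alpha^{-\ell}N^2\log Q\rceil$.
\item For $i=1,\dots,n$, draw $x_{i1},\dots,x_{i\ell}\sim\mu$ and set $y_i=\sum_j\omega_jx_{ij}\in\F_Q^m$.
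\item Run $\mathbf{Peel}(t,D)$ on $y_1,\dots,y_n$.
\item Return $T^{(1)},\dots,T^{(\ell)}$ for every recorded subspace $T$.
\end{enumerate}
Step~2 lowers the inlier fraction from $\alpha$ to $\alpha^\ell$. We can afford this because $\ell$ will be only logarithmic in $t$, whereas Lemma~\ref{discard} gains a factor exponential in $t$.

\section{Recovery guarantees}\label{guarantees}

\subsection{One subspace among arbitrary outliers}
All our results over finite fields rest on the following analysis of $\mathbf{Candidates}$.

\begin{proposition}\label{core}
Let $\mu$ satisfy \eqref{outmodel}, let $D\ge d$, and let $Q=q^\ell\ge100t^2$. Assume one of the following:
\begin{enumerate}[\upshape (i)]
\item $\binom{D+1+t}{t}\ge8\alpha^{-\ell}\binom{d+t}{t}$;
\item $\mu$ is supported on at most $M$ cosets of $\vec W$, and $\binom{D-d+1+t}{t}>M^\ell$.
\end{enumerate}
With probability at least $0.99$, $\mathbf{Candidates}(d,\alpha,t,\ell,D)$ returns a subspace $V$ with $\Delta(V,\vec W)\le D-d+4r$ which, if $r=0$, also contains $\vec W$.
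\end{proposition}

\begin{proof}
Call $y_i$ an inlier if $x_{i1},\dots,x_{i\ell}$ are all inliers. This has probability $\alpha^\ell$. The inliers lie on a $d$-dimensional flat $W'\subseteq\F_Q^m$ with direction space $\vec W_Q$. Since $(x_1,\dots,x_\ell)\mapsto\sum_j\omega_jx_j$ is injective, their distribution $\nu'$ has atoms of mass at most $Q^{r-d}$. We identify $W'$ with $\F_Q^d$ by an affine map.

Put $c=2r+1$. By Theorem~\ref{bad}, every chain $\mathcal J$ in $\mathcal P_t(d)$ satisfies
\[
\nu'(B_c(\mathcal J))\le4(3t)^{2r+1}Q^{-r-1}=\frac{12t}{Q}\Bigl(\frac{9t^2}{Q}\Bigr)^{r}\le\frac18.
\]
Let $n_1$ be the number of inliers. By the Chernoff bound, $n_1\ge\alpha^\ell n/2\ge100N^2\log Q$ except with probability $Q^{-25}$. Condition on the indices of the inliers. By Hoeffding's inequality, a given set $B_c(\mathcal J)$ contains at least $n_1/4$ inliers with probability at most $e^{-n_1/32}\le Q^{-3N^2}$. Every chain extends to a maximal one, which can only enlarge $B_c(\mathcal J)$, and there are at most $Q^{N^2}$ maximal chains. So with probability at least $0.99$ we have $n_1\ge\alpha^\ell n/2$ and
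\begin{equation}\label{few}
\text{for every chain $\mathcal J$, fewer than $n_1/4$ inliers lie in $B_c(\mathcal J)$.}
\end{equation}
We assume this from now on.

Under (i), Lemma~\ref{discard} shows that Step~(c) of $\mathbf{Peel}$ removes at most $\alpha^\ell n/8\le n_1/4$ inliers. Under (ii), the points $y_i$ lie in at most $M^\ell$ cosets of $\vec W_Q$, and Theorem~\ref{tangent}(ii) shows that Step~(c) is never used. In both cases Step~(b) removes at least $3n_1/4$ inliers.

As $S$ shrinks, the restrictions of $I(S)$ to $W'$ form a chain $\mathcal J$. By \eqref{few}, some inlier $y\notin B_c(\mathcal J)$ is removed in Step~(b). At that moment all the restricted polynomials vanish at $y$, so their gradients span at most $c-1=2r$ dimensions. The annihilator of these gradients is $T\cap\vec W_Q$, where $T=T_y(S)$ is the recorded subspace. Thus $\dim(T\cap\vec W_Q)\ge d-2r$ and $\dim T\le D$. It follows that $\Delta(T,\vec W_Q)\le D-d+4r$, and that $T\supseteq\vec W_Q$ if $r=0$. Lemma~\ref{descent} completes the proof.
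\end{proof}

Define the exponent
\[
\tau(\alpha,\epsilon)=L(1+\log_qL),\qquad\text{where } L=\epsilon^{-1}\log(2/\alpha).
\]

\begin{theorem}\label{outliers}
Let $\mu$ satisfy \eqref{outmodel}. There is an algorithm that is given $d,\alpha,\epsilon$ and samples from $\mu$, runs in time $(m/\alpha)^{O(\tau(\alpha,\epsilon))}\polylog q$, and with probability at least $0.9$ returns a list containing a linear subspace $V$ with
\[
\Delta(V,\vec W)\le\epsilon d+4r.
\]
If $\nu$ is uniform on $W$, it can instead return a list of flats, one of which contains $W$ and has dimension at most $(1+\epsilon)d$.
\end{theorem}

\begin{proof}
Let $\ell$ be the least positive integer with $q^\ell\ge100\lceil9\ell L\rceil^2$, and put $t=\lceil9\ell L\rceil$. Then $\ell=O(1+\log_qL)$ and $t=O(\tau(\alpha,\epsilon))$.

Suppose first that $d\ge t$, and put $D=\lfloor(1+\epsilon)d\rfloor$. Since $\log(1+\epsilon/2)\ge\epsilon/3$,
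\begin{equation}\label{ratio}
\frac{\binom{D+1+t}{t}}{\binom{d+t}{t}}=\prod_{i=1}^t\frac{D+1+i}{d+i}\ge\Bigl(1+\frac\epsilon2\Bigr)^t\ge\Bigl(\frac2\alpha\Bigr)^{3\ell}\ge8\alpha^{-\ell}.
\end{equation}
So Proposition~\ref{core}(i) applies, and $\mathbf{Candidates}$ runs within the stated time.

If $d<t$, we draw $d+1$ samples and list the direction space of their affine span. They are all inliers with probability at least $\alpha^t$. An $i$-dimensional flat has $\nu$-mass at most $q^{i+r-d}$. So $d+1$ inliers span at least $d-r$ dimensions of $W$ with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. Hence $O(\alpha^{-t})$ repetitions suffice.

When $r=0$, in both cases the good subspace $V$ contains $\vec W$ and has dimension at most $(1+\epsilon)d$. Translate every listed subspace through each of $O(1/\alpha)$ fresh samples. With probability at least $0.99$ one of these samples lies on $W$.
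\end{proof}

\subsection{Exact recovery of a mixture}
We recover the components in order of increasing dimension. Theorem~\ref{outliers} encloses each component in a slightly larger flat. Once the smaller components have been removed, almost every sample in that flat comes from the component we want.

\begin{theorem}\label{mixture}
Let $\mu$ be an $\epsilon$-separated mixture of the form \eqref{mixmodel}. There is an algorithm that is given $w,\epsilon$ and samples from $\mu$, runs in time $(m/w)^{O(\tau(w,\epsilon))}\polylog q$, and with probability at least $0.9$ returns exactly the set $\{W_1,\dots,W_K\}$.
\end{theorem}

\begin{proof}
We use separation through one inequality. If $j\ne k$, $d_j\ge d_k$, and $V$ is a flat containing $W_k$, then
\begin{equation}\label{leak}
\nu_j(V)\le q^{\dim V-(1+\epsilon)d_k-g}.
\end{equation}
Indeed, either $V\cap W_j$ is empty, or $\nu_j(V)=q^{\dim(V\cap W_j)-d_j}=q^{\dim V-\dim(V\vee W_j)}$ and \eqref{sep} applies.

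Put $\gamma=w^2/64$, so that $q^{1-g}=w\gamma$. For $0\le d\le m$ let $R_d$ be the complement of the union of the flats $W_k$ with $d_k<d$. Call component $j$ \emph{active} at stage $d$ if $d_j\ge d$. Inactive components give no mass to $R_d$. For an active component, \eqref{leak} with $V=W_k$ gives
\begin{equation}\label{puncture}
\nu_j(R_d)\ge1-Kq^{-g}\ge1-\gamma.
\end{equation}
Draw $O(m^2\gamma^{-2}\log q)$ validation samples, with empirical distribution $\hat\mu$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
\begin{equation}\label{valid}
|\hat\mu(U\cap R_d)-\mu(U\cap R_d)|\le\gamma\qquad\text{for all flats $U$ and all $d$.}
\end{equation}

The algorithm runs in stages $d=0,\dots,m$. Assume that the earlier stages found exactly the components of dimension less than $d$, so that $R=R_d$ is known. Stage $d$ generates $d$-dimensional flats $U$, and accepts those which satisfy
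\begin{enumerate}[\upshape (A)]
\item $\hat\mu(U\cap R)\ge w/2$;
\item $\hat\mu((U\vee x)\cap R)-\hat\mu(U\cap R)<w^2/8$ for every validation sample $x$.
\end{enumerate}

\emph{Every component of dimension $d$ passes the test.} Let $U=W_k$ with $d_k=d$. Condition (A) follows from \eqref{puncture} and \eqref{valid}. Only the other active components give mass to $((U\vee x)\setminus U)\cap R$. By \eqref{leak} this mass is at most $q^{1-g}\le\gamma$. So the difference in (B) is at most $3\gamma<w^2/8$.

\emph{No other flat passes the test.} Suppose that $U$ satisfies (A). Then $\mu(U\cap R)\ge w/3$, so some active component has $w_j\nu_j(U)\ge w^2/3$. Suppose that $U\ne W_j$. Since $d_j\ge\dim U$, the flat $U\cap W_j$ is a nonempty proper subflat of $W_j$. Hence $\mu((W_j\setminus U)\cap R)\ge w(1/2-\gamma)>2\gamma$, and by \eqref{valid} some validation sample $x$ lies in $W_j\setminus U$. The flat $(U\cap W_j)\vee x$ has $q$ times as many points as $U\cap W_j$. Therefore $w_j\nu_j((U\vee x)\setminus U)\ge w^2/3$. By \eqref{puncture} and \eqref{valid}, the difference in (B) is at least $w^2/3-3\gamma>w^2/8$, and $U$ is rejected.

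\emph{Every component of dimension $d$ is generated.} Run the algorithm of Theorem~\ref{outliers} with parameters $d,w,\epsilon/2$. For each flat $V$ in its list, perform the following trial. Draw $\lceil4(d+1)/w\rceil$ fresh samples. If at least $d+1$ of them lie in $V\cap R$, generate the affine span of the first $d+1$, provided that it has dimension $d$.

Let $d_k=d$. With probability at least $0.9$ the list contains a flat $V\supseteq W_k$ with $\dim V\le(1+\epsilon/2)d$. For this flat, component $k$ gives mass at least $w/2$ to $V\cap R$. By Markov's inequality the trial obtains enough points with probability at least $1/2$, and these are independent draws from $\mu$ conditioned on $V\cap R$. By \eqref{leak}, the other components give $V\cap R$ mass at most $\gamma2^{-\epsilon d/2}$. So each point comes from another component with probability $\beta\le2^{-\epsilon d/2}/64$. Since $(d+1)2^{-\epsilon d/2}\le1+2/\epsilon$, all the points come from component $k$ with probability
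\[
(1-\beta)^{d+1}\ge e^{-2\beta(d+1)}\ge e^{-1/\epsilon}.
\]
They are then uniform on $W_k\cap R$, which contains at least three quarters of $W_k$. So they span $W_k$ with probability at least $\prod_{j\ge1}(1-\frac43 2^{-j})\ge1/8$.

Repeating the generation step $O(e^{1/\epsilon}\log(2/w))$ times therefore produces $W_k$ except with probability $w/20$. A union bound over the components proves correctness. Since $e^{1/\epsilon}=2^{O(\tau(w,\epsilon))}$, the running time is as stated.
\end{proof}

\subsection{The real field}
Over $\R$ neither the field extension nor the additive term in \eqref{sep} is needed. The next theorem covers the model of \cite{SLLM} with zero residual variance, and it allows each Gaussian to be replaced by any density. We count exact arithmetic operations and zero tests.

\begin{theorem}\label{real}
In \eqref{mixmodel} let the $W_k$ be flats in $\R^m$, and let each $\nu_k$ have a density with respect to Lebesgue measure on $W_k$. Suppose that $\dim(W_j\vee W_k)>(1+\epsilon)\min(d_j,d_k)$ for all $j\ne k$. Given $w$, $\epsilon$ and samples, one can recover $\{W_1,\dots,W_K\}$ with probability at least $0.9$ in $(m/w)^{O(\log(2/w)/\epsilon)}$ operations.
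\end{theorem}

\begin{proof}
Put $t=\lceil9\epsilon^{-1}\log(2/w)\rceil$, and consider a component with $d_k=d$. If $d<t$, then $d+1$ samples span $W_k$ with probability at least $w^t$.

If $d\ge t$, run $\mathbf{Peel}(t,\lfloor(1+\epsilon)d\rfloor)$ on $n=\lceil100N/w\rceil$ samples, where $N=\binom{d+t}{t}$. With probability at least $0.99$, the number $n_1$ of samples from $\nu_k$ is at least $wn/2$. Almost surely, no polynomial of degree at most $t$ that is nonzero on $W_k$ vanishes at $N$ of them. By Lemma~\ref{discard} and \eqref{ratio} with $\ell=1$, Step~(c) removes at most $n_1/4$ of them. So when Step~(b) first removes one, say $y$, at least $N$ are still present. Then $I(S)$ vanishes on $W_k$, and $y+T_y(S)$ contains $W_k$.

In either case, repetition gives a list that contains, except with probability $w/40$, a flat $V\supseteq W_k$ with $\dim V\le(1+\epsilon)d$. We now proceed in stages as in the previous proof. By hypothesis $V$ contains no other active flat, so the other components give $V\cap R_d$ zero mass. Hence $d+1$ fresh samples in $V\cap R_d$ almost surely span $W_k$, and $O((m/w)\log(2/w))$ draws supply them except with probability $w/40$. Accept a $d$-dimensional candidate $U$ if a fresh batch of $O(w^{-1}\log(2/w))$ samples meets $U\cap R_d$. The flat $W_k$ is accepted except with probability $w/40$. Almost surely an accepted candidate contains an active flat, and so equals it. A union bound over $k$ finishes the proof.
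\end{proof}

\section{Application to sets of small doubling}\label{doubling}

When all the data lie on a few parallel flats, Proposition~\ref{core}(ii) replaces the error $\epsilon d$ by an error that does not depend on $d$. Sets of small doubling have this structure, by the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[Gowers--Green--Manners--Tao \cite{GGMT}]\label{ggmt}
If $A\subseteq\F_2^m$ is nonempty and $|A+A|\le\kappa|A|$, then $A$ is covered by at most $2\kappa^{12}$ cosets of a linear subspace $H$ with $|H|\le|A|$.
\end{theorem}

We show that a subspace of this kind can be found without testing membership in $A$ and without knowing $|A|$.

\begin{theorem}\label{pfr}
Let $m\ge2$ and $\kappa\ge2$, and let $A\subseteq\F_2^m$ be nonempty with $|A+A|\le\kappa|A|$. There is an algorithm that is given $\kappa$ and uniform samples from $A$, runs in time $m^{O(\log^2\kappa)}$, and with probability at least $0.9$ returns a linear subspace $V$ such that $|V|\le|A|$ and $A$ is covered by at most $\kappa^{353}$ cosets of $V$.
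\end{theorem}

\begin{proof}
Let $H$ be as in Theorem~\ref{ggmt}, let $d=\dim H$, and put $r=\lceil\log_2(2\kappa^{12})\rceil\ge13$. Some coset $W$ of $H$ has $|A\cap W|\ge2^{-r}|A|\ge2^{d-r}$. So the uniform distribution $\mu$ on $A$ satisfies \eqref{outmodel} with $\alpha=2^{-r}$ and $\nu$ uniform on $A\cap W$.

Put $t=8r^2$ and $D=d+8r$, and let $Q=2^\ell$ be the least power of two with $Q\ge100t^2$. Then $Q<12800r^4<r^8$, and
\[
\binom{D-d+1+t}{t}\ge\binom{8r+8r^2}{8r}\ge(1+r)^{8r}>Q^r=(2^r)^\ell.
\]
Thus Proposition~\ref{core}(ii) applies with $M=2^r$. Run $\mathbf{Candidates}$ for each of the $m+1$ possible values of $d$. This takes time $m^{O(t)}$. With probability at least $0.99$ some returned subspace $V_0$ has $\Delta(V_0,H)\le12r$. Then $|V_0|\le2^{12r}|A|$. Also each coset of $H$ meets at most $2^{12r}$ cosets of $V_0$, so some coset of $V_0$ has $\mu$-mass at least $2^{-13r}$.

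Draw $O(m^22^{26r})$ further samples. With probability at least $0.99$ they estimate the mass of every flat to within $2^{-13r-2}$. Keep the candidates that have a coset of empirical mass at least $2^{-13r-1}$, and let $V_1$ be one of least dimension among them. Since $V_0$ is kept, $|V_1|\le2^{12r}|A|$. Moreover some coset $C$ of $V_1$ has $|A\cap C|\ge2^{-13r-2}|A|$.

We finish with Ruzsa's covering argument. If $a_1,\dots,a_J\in A$ lie in distinct cosets of $V_1$, then the sets $a_i+(A\cap C)$ are disjoint subsets of $A+A$. Hence $J\le\kappa2^{13r+2}$. Return any subspace $V\subseteq V_1$ of codimension $\min(12r,\dim V_1)$ in $V_1$. Then $|V|\le|A|$, and $A$ meets at most $4\kappa2^{25r}$ cosets of $V$. Since $2^r\le\kappa^{14}$, this number is at most $\kappa^{353}$.
\end{proof}

\section{Discussion}\label{discussion}

In the Bayesian formulation of \cite{SLLM}, unequal dimensions are the main obstacle. For exact recovery they help: a sufficient gap in dimension replaces every assumption on relative position. The hard instances have subspaces that nearly coincide, and these appear to force an exponent that grows with $1/\epsilon$. To see this, consider LPN in dimension $k$ over the field with $2^{20}$ elements, where each label is replaced by a uniform one with probability $1/2$. Viewed over $\F_2$, the samples are an equal mixture of a $20k$-dimensional subspace and the whole space $\F_2^{20(k+1)}$. This mixture satisfies \eqref{sep} with $g=10$ and $\epsilon=1/(2k)$. An exponent $O(\epsilon^{-0.99})$ in Theorem~\ref{mixture} would therefore solve the problem in time $2^{O(k^{0.99}\log k)}$. The best algorithms we know, those of the type introduced in \cite{BKW}, take time $2^{O(k/\log k)}$.

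We have not shown that the factor $\log(1/w)$ in the exponent is necessary, and the factor $1+\log_qL$ may be an artifact of the field extension. Our results also require the inliers to lie exactly on their subspaces. A version of Theorem~\ref{tangent} that is stable under perturbation would be the natural route to the real model with positive residual variance.

\end{document}
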